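# The Limits of Fixing Inventory Inaccuracies at Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farias, Li and Peng detect phantom inventory by flagging anomalies in a low-rank Poisson matrix of sales. Their regret bound carries a factor $(K+L)^3L^3$, where $K$ is the Lipschitz constant of the anomaly model and $L$ is the scale of sales. They leave open how far this factor can be reduced. We answer this question up to logarithmic factors. For an $n\times m$ matrix of rank $r$, with $n\ge m$ and sampling rate $p$, the minimax regret over identifiable anomaly models is $K^2L^{3/2}\sqrt{r/(pm)}$, and it is attained in polynomial time. If the few scalar parameters of the anomaly model are revealed, the factor $K^2L^{3/2}$ falls to $L^{1/2}$. Efficient algorithms obtain only part of this gain: assuming that learning parity with noise is hard, their optimal factor is $KL^{3/2}$.

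*Key words:* phantom inventory, anomaly detection, matrix completion, minimax lower bounds, statistical–computational gaps

## 1. Introduction

A product sells poorly at one store for a week. The shelf may be empty although the records show stock, or customers may simply not have come. A retailer deciding whether to send an employee can consult the sales of other products at other stores. Farias, Li and Peng (2020), henceforth FLP, showed that one such snapshot is enough to compete with an oracle that knows the expected demands and the anomaly model. With $m$ products and at least as many stores, the excess cost per entry is of order $1/\sqrt m$ up to logarithms, and this order is optimal.

**The Hidden Factor:** With all parameters displayed, the bound that FLP prove is

$$
C\,(K+L)^3L^3\,\kappa^4\mu r\,\frac{\log^{3/2}m}{\sqrt{pm}},
$$

where $\kappa$ and $\mu$ are the condition number and incoherence of the demand matrix. This is informative only when $m\gg L^{12}$, which is a severe requirement even for products that sell ten units a week. Improving the dependence on $K$ and $L$ is the first open problem in their conclusion. Their lower bound holds these parameters constant, so it does not say whether any such dependence is needed.

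**This Paper:** Write $s=\sqrt{r/(pm)}$. We prove three pairs of bounds, each matching up to logarithmic factors.

1. **The optimal factor.** The minimax regret is $K^2L^{3/2}s$. A refitted version of the FLP algorithm attains it, with no dependence on $\kappa$ or $\mu$. The requirement $m\gg L^{12}$ thus becomes $m\gg L^3$, and cannot be weakened further.

2. **The price of the anomaly parameters.** If these parameters are known, the minimax regret is $L^{1/2}s$. One might expect two scalars to be almost free to learn from $pnm$ observations. In the worst case they cost a factor $K^2L$.

3. **A computational barrier.** With known parameters, the optimal regret in polynomial time is $KL^{3/2}s$. The lower bound assumes subexponential hardness of learning parity with noise (LPN) and applies from polylogarithmic rank onward.

| | Parameters unknown | Parameters known |
|---|---|---|
| FLP, upper bound | $(K+L)^3L^3\kappa^4\mu\sqrt r$ | no separate bound |
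| FLP, lower bound ($K,L,r,p$ constant) | $1$ | $1$ |
| This paper, all algorithms | $K^2L^{3/2}$ | $L^{1/2}$ |
| This paper, polynomial time | $K^2L^{3/2}$ | $KL^{3/2}$ (under LPN) |

*Table 1. The factor multiplying $s$ in the regret, with logarithms omitted.*

Section 2 states the model and results, and Section 3 gives the algorithm. Section 4 outlines the lower bounds, and Section 5 concludes. The appendices contain complete proofs.

### 1.1. Related Literature

**Low-Rank Count Matrices:** Upper and lower bounds for Poisson matrix completion are due to Cao and Xie (2015), Sambasivan and Haupt (2015), and McRae and Davenport (2019). Liu and Weng (2024) remove logarithmic factors in several completion models. These works estimate a matrix without anomalies. To our knowledge, FLP give the only earlier bound on detection regret that tracks $K$ and $L$.

**Nuisance Parameters and Contamination:** Our second result is a form of the incidental parameter problem of Neyman and Scott (1948). Cai and Jin (2010) study the related task of estimating a null distribution and a proportion of non-nulls in multiple testing. We borrow two devices. Choosing a contamination that cancels a change in the clean distribution is standard in robust statistics (Chen, Gao and Ren 2018). Priors with matching moments are standard for nonsmooth functionals (Lepski, Nemirovski and Spokoiny 1999; Cai and Low 2011). The difficulty here is that the contamination must come from one known, Lipschitz, identifiable family.

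**Computational Lower Bounds:** Song, Zadik and Bruna (2021) showed that a periodic link function can embed a cryptographic problem in regression, and our reduction uses this idea. Related evidence of hardness is known for single-index models (Damian et al. 2024) and for low-rank estimation under inhomogeneous noise (De and Kunisky 2025).

**Notation:** Let $N=nm$. We identify a distribution on $\mathbb N=\{0,1,\dots\}$ with its mass function. The Poisson distribution with mean $M$ is $\phi_M$, and the unit mass at $x$ is $\mathbf 1_x$. Positive constants $c,C$ may change between lines and depend only on the fixed quantities $d_0,T,C_{\rm id}$ below. We write $\asymp$ for equality up to such constants.

## 2. Model and Main Results

Let $n\ge m\ge r\ge1$, $p\in(0,1]$ and $K\ge K_g\ge1$. Throughout, $n$ and $L$ exceed sufficiently large constants.

An anomaly family consists of distributions $Q_{\alpha,M}$ on $\mathbb N$, indexed by $\alpha\in[0,1]^d$ and $M\ge0$, where $0\le d\le d_0$ and $d_0\geq1$ is fixed. For $\theta=(\alpha,p_{\rm A})\in\Theta:=[0,1]^d\times[0,1/2]$, put

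$$
P_{\theta,M}=(1-p_{\rm A})\phi_M+p_{\rm A}Q_{\alpha,M}.
$$

An instance is a pair $(\theta^*,M^*)$. Sales $X_{ij}\sim P_{ij}:=P_{\theta^*,M^*_{ij}}$ are independent, and an entry is anomalous if it was drawn from the second component. Each position belongs to the observed set $\Omega$ independently with probability $p$. The algorithm knows the family and $r,p,K,L$.

**Assumptions on the Family:**

- **(A1)** For every $x$, $|Q_{\alpha,M}(x)-Q_{\alpha',M'}(x)|\le K(\|\alpha-\alpha'\|+|M-M'|)$.
- **(A2)** $Q_{\alpha,M}$ has mean $g(\alpha)M$, where $g$ takes values in $[0,1]$ and is $K_g$-Lipschitz.

Hence $P_{\theta,M}$ has mean $e(\theta)M$, where $e(\theta)=1-p_{\rm A}+p_{\rm A}g(\alpha)\in[1/2,1]$. Let $Y=e(\theta^*)M^*$. The moment map of FLP is $F=(F_0,\dots,F_{T-1})$, where $T\ge3$ is fixed and

$$
F_t(\theta)=\frac1N\sum_{ij}P_{\theta,\,Y_{ij}/e(\theta)}(\{0,\dots,t\}).
$$

**Assumptions on the Instance:**

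- **(A3)** $M^*\in[0,L]^{n\times m}$ has rank at most $r$, and every $Q_{\alpha^*,M^*_{ij}}$ has sub-exponential norm at most $L$.
- **(A4)** $\|\theta-\theta^*\|\le C_{\rm id}\|F(\theta)-F(\theta^*)\|$ for all $\theta\in\Theta$, where $C_{\rm id}$ is a sufficiently large fixed constant.

Assumptions (A1)–(A3) are those of FLP, who take $K_g=K$. Some identifiability condition is also needed. FLP assume that $F$ is injective with a well-conditioned Lipschitz Jacobian, and use this only to deduce a local form of (A4). We assume the inequality directly. Proposition 1 shows what remains of our lower bound under their Jacobian conditions.

### 2.1. The Cost Function

At position $(i,j)$, a false alarm costs $c^{(0)}_{ij}\ge0$ and a miss costs $c^{(1)}_{ij}\ge0$. These costs are known and sum to at most one. Let $\nu_{ij}=(1-p^*_{\rm A})\phi_{M^*_{ij}}$ and

$$
\beta_{ij}(x)=\big(c^{(0)}_{ij}+c^{(1)}_{ij}\big)\nu_{ij}(x)-c^{(1)}_{ij}P_{ij}(x).
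$$

This is the expected cost of flagging the value $x$ minus that of ignoring it. The oracle therefore sets $A^*_{ij}=1$ exactly when $\beta_{ij}(X_{ij})\le0$. The *regret* of decisions $A_{ij}$ is their expected total excess cost on $\Omega$, divided by $pN$:

$$
\mathrm{Reg}=\frac1N\sum_{ij}\sum_x|\beta_{ij}(x)|\;\mathbb P\big(A_{ij}\ne A^*_{ij}\mid (i,j)\in\Omega,\ X_{ij}=x\big)\le1. \tag{1}
$$

FLP divide by $|\Omega|$ instead. This changes the regret by at most $(pN)^{-1/2}\le s/\sqrt n$, which is immaterial when $s\le1$.

### 2.2. Our Main Results

Let $\mathfrak R$ be the minimax regret over instances, for the worst family and costs satisfying the assumptions. Let $\mathfrak R_{\rm known}$ be the same quantity when the algorithm is also given $\theta^*$.

**Theorem 1.** *We have*

$$
c\min\Big\{1,\ \frac{K_gKL^{3/2}s}{\log n}\Big\}\le\mathfrak R\le CK_gKL^{3/2}s\log^{3/2}n .
$$

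*The upper bound is attained in polynomial time.*

**Theorem 2.** *We have*

$$
c\min\{1,\sqrt L\,s\}\le\mathfrak R_{\rm known}\le C\sqrt L\,s\log(nKL).
$$

*Given $\theta^*$, regret $CKL^{3/2}s\log^{3/2}n$ is attained in polynomial time.*

Running times count evaluations of $Q$ and $g$ as single operations. The families in our lower bounds are explicit and can be evaluated efficiently.

In LPN of dimension $k$, a secret $u$ is uniform on $\{0,1\}^k$. A sample is a pair $(v,z)$, where $v$ is uniform on $\{0,1\}^k$ and $z$ equals $\langle u,v\rangle \bmod 2$, flipped with probability $1/4$. The task is to distinguish independent samples from samples with uniformly random labels. The *subexponential LPN assumption* states that, for some $\zeta>0$ and all large $k$, no circuit of size $2^{k^\zeta}$ does so with advantage $1/10$. For comparison, the algorithm of Blum, Kalai and Wasserman (2003) takes time $2^{O(k/\log k)}$.

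**Theorem 3.** *Let $1\le k<r$. Suppose an algorithm that is given $\theta^*$ has worst-case regret below*

$$
c\min\{1,\ KL^{3/2}s/k^{3/2}\}.
$$

*Then one call to it, together with a circuit of size $\mathrm{poly}(n,L)$, solves LPN of dimension $k$ with advantage $1/10$.*

*In particular, assume subexponential LPN, $K,L\le n^{O(1)}$ and $r>\lceil\log^{2/\zeta}n\rceil$. Then for large $n$, every polynomial-time algorithm has worst-case regret at least $c\min\{1,KL^{3/2}s/\log^{3/\zeta}n\}$.*

We make three comments.

1. For $r=1$, the hard instances of Theorems 1 and 2 have $\kappa=1$ and $\mu\le2$. Conditioning and incoherence therefore cannot improve the exponents of $K$ and $L$. For $r>1$ we do not restrict $\kappa$ or $\mu$.
2. The computational gap can be as large as the problem allows. Take $n=m$, $p=1$, constant $L$, $K=\sqrt n$ and $r=\lceil\log^{2/\zeta}n\rceil^3$. With known parameters, the optimal regret is at most $n^{-1/2}\,\mathrm{polylog}(n)$, while under LPN every efficient algorithm has constant regret.
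3. The hard families of Theorems 2 and 3 have an affine moment map with slope bounded away from zero, so they meet the injectivity and Jacobian conditions of FLP. For the family of Theorem 1 we claim only (A4). However, polynomial dependence on both $K$ and $L$ is unconditionally necessary even for affine maps, as we state next.

**Proposition 1.** *There are costs and a family with $d=0$, whose moment map is affine on the instances used, for which every algorithm has worst-case regret at least $c\min\{1,KLs/\log n\}$.*

## 3. The Refitted Entrywise Algorithm

### 3.1. Preliminaries: What Must Be Estimated

The oracle compares the clean component $\nu_{ij}$ with the mixture $P_{ij}$. These can be estimated separately, and the mixture is needed only where the clean component has appreciable mass.

**Lemma 1.** *Fix a position and omit its indices. Given $\hat\nu,\hat P\ge0$ and $W\subset\mathbb N$, flag $x$ when*

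$$
x\notin W\quad\text{or}\quad(c^{(0)}+c^{(1)})\hat\nu(x)\le c^{(1)}\hat P(x). \tag{2}
$$

*The sum of $|\beta(x)|$ over the values at which this rule disagrees with the oracle is at most*

$$
\|\hat\nu-\nu\|_1+\hat\nu(W^c)+\sum_{x\in W}|\hat P(x)-P(x)|.
$$

*Proof.* At a disagreement outside $W$, we have $0<\beta(x)\le\nu(x)\le\hat\nu(x)+|\hat\nu(x)-\nu(x)|$. At a disagreement inside $W$, zero lies between $\beta(x)$ and its estimate, so $|\beta(x)|\le|\hat\nu(x)-\nu(x)|+|\hat P(x)-P(x)|$. ∎

### 3.2. Algorithm Overview

Assign each position independently and uniformly to one of three folds. The steps below decide the entries in fold 3, and are then repeated with the folds rotated. Let $\Theta_n$ be a grid in $\Theta$ of mesh $n^{-3}$.

**Step 1: De-noise.** Let $Z_{ij}=3X_{ij}/p$ at the observed positions of fold 1, and $Z_{ij}=0$ elsewhere. Let $\hat Y$ be the best rank-$r$ approximation of $Z$, with entries clipped to $[0,L]$. Put $P^\theta_{ij}=P_{\theta,\hat Y_{ij}/e(\theta)}$.

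**Step 2: Estimate the clean component.** Let $\hat F$ be the moment map with $\hat Y$ in place of $Y$. Let $\tilde F_t$ be $3/(pN)$ times the number of observations in fold 1 that are at most $t$. Choose $\tilde\theta\in\Theta_n$ to minimize $\|\hat F(\theta)-\tilde F\|$. Set

$$
\tilde M=\hat Y/e(\tilde\theta),\qquad \hat\nu_{ij}=(1-\tilde p_{\rm A})\phi_{\tilde M_{ij}},\qquad W_{ij}=\{x:|x-\tilde M_{ij}|\le8\sqrt L\log n\}.
$$

**Step 3: Refit the mixture.** Let $\mathcal W$ be the set of triples $(i,j,x)$ with $(i,j)$ outside fold 1 and $x\in W_{ij}$. View $P^\theta$ as the measure on $\mathcal W$ with masses $P^\theta_{ij}(x)/N$. Let $\hat\mu$ put mass $2/(pN)$ on each observed triple $(i,j,X_{ij})\in\mathcal W$ from fold 2. Choose $\hat\theta\in\Theta_n$ to minimize

$$
\max_{\mathcal A}|P^\theta(\mathcal A)-\hat\mu(\mathcal A)|,
$$

where $\mathcal A$ ranges over the sets $\{P^{\theta'}>P^{\theta''}\}\subset\mathcal W$ with $\theta',\theta''\in\Theta_n$.

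**Step 4: Decide.** Apply rule (2) with $\hat\nu_{ij}$, $P^{\hat\theta}_{ij}$ and $W_{ij}$.

The de-noising and moment matching follow FLP, and Step 3 uses the minimum distance method of Yatracos (1985). We refit because an error in $\tilde\theta$ can be magnified by $K_gKL$ in each probability $P_{ij}^{\tilde\theta}(x)$. The windows reduce the number of probabilities that matter from about $L$ to about $\sqrt L$.

## 4. Proof Sketches

**Hiding the Demand:** Poisson data determine a demand of order $L$ to accuracy $\sqrt L\,s$. We build anomalies that fill the gap between the Poisson mass function and a fixed envelope. The mixture then reveals the demand only through two atoms at distance of order $L$, and the accuracy degrades to $Ls$. Such an error moves the Poisson component by $\sqrt L\,s$ in total variation, which gives the lower bound of Theorem 2.

**Hiding the Parameter:** We place mean sales on a lattice of spacing about $Ls$. Two hypotheses use its even and its odd points respectively, with many matching moments. The family responds to parity in a way that cancels a change of $KLs$ in $\alpha$. That change rescales every demand by a relative amount $K_gKLs$, which moves the Poisson component by $K_gKL^{3/2}s$. This gives the lower bound of Theorem 1. Rows with a fixed anchor value keep the family identifiable.

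**Hiding a Parity:** If $M_{ij}=\lambda+\delta\langle u_i,v_j\rangle$ for binary vectors $u_i,v_j$, a Lipschitz family can encode the parity of the inner product in $\sqrt L$ probabilities, each with amplitude $K\delta$. When $\delta$ is slightly below $Ls$, mean sales carry almost no information about $u_i$. Matching the oracle then requires solving LPN, which gives Theorem 3.

## 5. Conclusion

Under (A1)–(A4), the factor $(K+L)^3L^3$ can be reduced to $K^2L^{3/2}$ and, up to logarithms, no further. Knowing the anomaly parameters removes the polynomial dependence on $K$, but under LPN only for algorithms that take superpolynomial time. Three questions remain.

- **Particular families.** Our hard families are designed for the purpose. A specific model such as $\mathrm{Poisson}(\alpha M)$ may admit smaller regret.
- **Smooth moment maps.** If the Jacobian conditions of FLP are added to (A4), our unconditional bounds place the optimal factor between $KL$ and $K_gKL^{3/2}$.
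- **Constant rank.** We do not know whether the computational gap persists for $r=O(1)$.

## Appendix A. Proofs of the Upper Bounds

By (A3), each $X_{ij}$ has sub-exponential norm at most $CL$. Since $\sum_x|\partial_M\phi_M(x)|\le\min\{2,M^{-1/2}\}$, we also have

$$
\|\phi_M-\phi_{M'}\|_1\le2\min\big\{|M-M'|,\ |\sqrt M-\sqrt{M'}|\big\}. \tag{3}
$$

### A.1. The Polynomial-Time Bounds in Theorems 1 and 2

We may assume $KL^{3/2}s\log^{3/2}n\le1$, since otherwise both bounds are trivial. As $s\ge n^{-1/2}$, this gives $K,L\le\sqrt n$. It also gives $pn\ge\log^3n$.

**Step 1.** Theorem I of Tropp (2015) implies that independent centered $n\times m$ matrices $S_l$ satisfy

$$
\mathbb E\Big\|\sum_lS_l\Big\|\le C\sqrt{v\log n}+C\log n\,\big(\mathbb E\max_l\|S_l\|^2\big)^{1/2},
$$

where $\|\cdot\|$ is the spectral norm and $v=\max\{\|\sum\mathbb ES_lS_l^\top\|,\|\sum\mathbb ES_l^\top S_l\|\}$. Apply this to the entries of $Z-Y$, which are independent and centered. Here $v\le CnL^2/p$, and the root mean square of the maximum is at most $CL\log n/p$. Thus $\mathbb E\|Z-Y\|\le CL\sqrt{n\log n/p}$.

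Before clipping, $\hat Y-Y$ has rank at most $2r$ and spectral norm at most $2\|Z-Y\|$. Clipping does not increase its Frobenius norm. Therefore

$$
\varepsilon:=\frac1N\sum_{ij}|\hat Y_{ij}-Y_{ij}|\quad\text{satisfies}\quad\mathbb E\varepsilon\le CLs\sqrt{\log n}. \tag{4}
$$

**Step 2.** For $y,y'\in[0,L]$, assumptions (A1) and (A2) give

$$
|P_{\theta,y/e(\theta)}(x)-P_{\theta',y'/e(\theta')}(x)|\le CK|y-y'|+CK^2L\|\theta-\theta'\|. \tag{5}
$$

Let $\theta^\circ$ be the grid point nearest to $\theta^*$, so that $K^2L\|\theta^\circ-\theta^*\|\le Cs$. By (5), $\sup_\theta\|\hat F(\theta)-F(\theta)\|\le CK\varepsilon$. Comparing $\tilde\theta$ with $\theta^\circ$ gives

$$
\|F(\tilde\theta)-F(\theta^*)\|\le C(K\varepsilon+s)+2\|\tilde F-F(\theta^*)\|.
$$

Each $\tilde F_t$ has mean $F_t(\theta^*)$ and variance at most $3/(pN)$. Hence (A4) and (4) yield $\mathbb E\|\tilde\theta-\theta^*\|\le CKLs\sqrt{\log n}$.

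Use the first bound in (3) to replace $\hat Y$ by $Y$, and the second to replace $e(\tilde\theta)$ by $e(\theta^*)$. This gives

$$
\frac1N\sum_{ij}\|\hat\nu_{ij}-\nu_{ij}\|_1\le4\varepsilon+CK_g\sqrt L\,\|\tilde\theta-\theta^*\|. \tag{6}
$$

Since $\tilde M_{ij}\le2L$, the Poisson tail bound gives $\hat\nu_{ij}(W_{ij}^c)\le1/n$.

**Step 3.** Condition on fold 1 and its data. Let $P$ be the measure on $\mathcal W$ with masses $P_{ij}(x)/N$. Each $\hat\mu(\mathcal A)$ is a sum of independent terms in $[0,2/(pN)]$, with mean $P(\mathcal A)\le1$. There are at most $n^C$ sets $\mathcal A$. By Bernstein's inequality, $\xi:=\max_{\mathcal A}|\hat\mu(\mathcal A)-P(\mathcal A)|$ satisfies $\mathbb E\xi\le Cs$.

The choice of the sets and of $\hat\theta$ implies

$$
\|P^{\hat\theta}-P^{\theta^\circ}\|_1\le2\max_{\mathcal A}|P^{\hat\theta}(\mathcal A)-P^{\theta^\circ}(\mathcal A)|\le4\big(\|P^{\theta^\circ}-P\|_1+\xi\big).
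$$

By (5) and $|W_{ij}|\le C\sqrt L\log n$, it follows that

$$
\|P^{\hat\theta}-P\|_1\le C\sqrt L\log n\,(K\varepsilon+s)+4\xi. \tag{7}
$$

**Step 4.** Given the folds, all estimates are independent of the data in fold 3. By Lemma 1, that fold contributes to (1) at most $1/n$ plus the expectations of the right sides of (6) and (7). Summing over the three rotations,

$$
\mathrm{Reg}\le CK_gKL^{3/2}s\sqrt{\log n}+CKL^{3/2}s\log^{3/2}n.
$$

If $\theta^*$ is known, take $\tilde\theta=\hat\theta=\theta^*$, and the first term disappears. The grid and the windows have polynomial size, so the algorithm runs in polynomial time. ∎

### A.2. The Statistical Upper Bound in Theorem 2

Write $\ell=\log(nKL)$ and $P_M=P_{\theta^*,M}$. Let $\mathcal M$ be the set of matrices satisfying (A3) for the known $\alpha^*$. Choose $x_0=CL\ell$ so that $\sum_{x>x_0}xP_M(x)\le n^{-5}$ for every entry $M$ of every matrix in $\mathcal M$.

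The matrices of rank at most $r$ and unit Frobenius norm have an $\epsilon$-net of size at most $(9/\epsilon)^{(n+m+1)r}$ (Candès and Plan 2011, Lemma 3.1). Discretizing the norm as well, we obtain a net $\mathcal N\subset\mathcal M$ of entrywise radius $(nKL)^{-8}$ with $\log|\mathcal N|\le Crn\ell$. Let $M^\circ\in\mathcal N$ approximate $M^*$. Using (A1) below $x_0$ and the tail bound above it gives $\|P_{M^\circ_{ij}}-P_{ij}\|_1\le N^{-2}$. The laws of the data under $M^\circ$ and $M^*$ are thus within $1/N$ in total variation.

Use two random folds, and let $\hat M$ maximize the likelihood of the first fold over $\mathcal N$. Put

$$
H^2(M,M')=\sum_x\big(\sqrt{P_M(x)}-\sqrt{P_{M'}(x)}\big)^2.
$$

Apply Markov's inequality to the square root of the likelihood ratio. Under $M^\circ$, a fixed $M\in\mathcal N$ has likelihood at least that of $M^\circ$ with probability at most $\prod_{ij}(1-pH^2(M_{ij},M^\circ_{ij})/4)$. By a union bound, with probability at least $1-2/N$ under $M^*$,

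$$
\frac1N\sum_{ij}H^2(\hat M_{ij},M^\circ_{ij})\le Cs^2\ell. \tag{8}
$$

We have $\|P_M-P_{M'}\|_1\le2H(M,M')$. The reverse triangle inequality in $\ell^2$ with weights $x$ also gives

$$
e(\theta^*)\big(\sqrt M-\sqrt{M'}\big)^2\le\sum_xx\big(\sqrt{P_M(x)}-\sqrt{P_{M'}(x)}\big)^2\le x_0H^2(M,M')+2n^{-5}.
$$

By (3), it follows that $\|\phi_M-\phi_{M'}\|_1\le C\sqrt{L\ell}\,H(M,M')+C/N$.

On the second fold, apply rule (2) with $W=\mathbb N$, $\hat\nu=(1-p^*_{\rm A})\phi_{\hat M_{ij}}$ and $\hat P=P_{\hat M_{ij}}$. Then exchange the folds. Lemma 1, (8) and the Cauchy–Schwarz inequality give $\mathrm{Reg}\le C\sqrt L\,s\ell$. ∎

## Appendix B. Proofs of the Statistical Lower Bounds

### B.1. A Family That Hides the Demand

Let $q$ be the largest multiple of four with $\lambda:=q^2\le L/100$. For a small absolute constant $\gamma>0$, define

$$
I=[\lambda-\gamma q,\lambda+\gamma q],\qquad S=\{\lambda+q,\dots,\lambda+2q-1\},\qquad U(x)=\phi_\lambda(x)\,e^{\gamma\max\{3,\,|x-\lambda|/q\}}.
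$$

For $M\in I$,

$$
\log\frac{\phi_M(x)}{\phi_\lambda(x)}\le\frac{(M-\lambda)(x-\lambda)}{\lambda}\le\frac{\gamma|x-\lambda|}{q}.
$$

Hence $\phi_M\le U$ everywhere, and $U-\phi_M\ge\gamma\phi_\lambda$ on $S$. Stirling's formula gives

$$
\phi_M(x)\asymp\frac1q,\qquad\partial_M\phi_M(x)=\phi_M(x)\frac{x-M}M\asymp\frac1\lambda\qquad(x\in S,\ M\in I). \tag{9}
$$

Standardized Poisson variables with mean at least one have uniformly bounded exponential moments. We can therefore fix $\gamma\le1/100$ so that $\sum_x U(x)$ and $\sum_x xU(x)/\lambda$ both lie in $[1,1.01]$.

For $y\in[0.9\lambda,1.1\lambda]$, let

$$
G_y=\tfrac34U+\tfrac1{20}\mathbf 1_1+w_0\mathbf 1_0+w_1\mathbf 1_{4\lambda},
$$

with $w_0,w_1$ chosen to give mass one and mean $y$. Solving for them shows that $w_1\in[0.03,0.09]$ and $w_0\ge0.1$. Consequently

$$
G_y-G_{y'}=\frac{y-y'}{4\lambda}(\mathbf 1_{4\lambda}-\mathbf 1_0),\qquad\chi^2(G_y\,\|\,G_{y'})\le\frac{3(y-y')^2}{\lambda^2}. \tag{10}
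$$

Observing an entry with probability $p$ multiplies this divergence by $p$.

**Lemma 2.** *There is an absolute constant $c_1\in(0,1/40]$ with the following property. Let $a:I\to[1/4,1/3]$ be $c_1K$-Lipschitz, and let $g:[0,1]^d\to[0.9,1]$ be $c_1K_g$-Lipschitz. For $M\in I$, let $R_{\alpha,M}$ be a signed measure on $\{0,1,2\}\cup S$ with zero mass and zero mean. Suppose that each $R_{\alpha,M}(x)$ is $c_1K$-Lipschitz in $(\alpha,M)$, and that*

$$
|R|\le\tfrac1{40}\ \text{on }\{0,1,2\},\qquad R(2)\ge0,\qquad|R|\le\tfrac\gamma2\phi_\lambda\ \text{on }S.
$$

*Then*

$$
Q_{\alpha,M}=\frac{G_y+R_{\alpha,M}-(1-a(M))\phi_M}{a(M)},\qquad y=\big(1-a(M)+a(M)g(\alpha)\big)M,
$$

*extends to a family satisfying (A1) and (A2), with sub-exponential norm at most $L$ for $M\in I$. If $d=0$, $g=1$ and all $M^*_{ij}\in I$, then $F$ is affine and (A4) holds.*

*Proof.* The envelope inequalities and the bounds on $R$ give $Q\ge0$. Its mass is one and its mean is $g(\alpha)M$. Since $Q(x)\le3U(x)$ for $x>4\lambda$, we have $\sum_xQ(x)e^{x/L}\le e^{0.04}+o(1)\le2$ for large $L$.

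Write $I=[M_-,M_+]$, and extend the family by

$$
Q_{\alpha,M}=\begin{cases}\frac M{M_-}Q_{\alpha,M_-}+\big(1-\frac M{M_-}\big)\mathbf 1_0,&M<M_-,\\[4pt] \frac{M_+}MQ_{\alpha,M_+}+\big(1-\frac{M_+}M\big)\big[g(\alpha)\phi_{M+M_+}+(1-g(\alpha))\mathbf 1_0\big],&M>M_+.\end{cases} \tag{11}
$$

The extension is continuous and has mean $g(\alpha)M$.

On $I$, the function $y$ is $C(1+c_1K\lambda)$-Lipschitz and $|\partial_yG_y(x)|\le1/(4\lambda)$. Also $|\partial_M\phi_M(x)|\le C/q$ for $M\ge M_-$. On each of the three pieces, $Q_{\alpha,M}(x)$ is therefore $C(c_1K+1/q)$-Lipschitz, with $C$ absolute. This is at most $K$ for small $c_1$ and large $L$.

If $d=0$ and $g=1$, then $e\equiv1$, so $F$ is affine in $p_{\rm A}$. The slope of $F_1-F_0$ is the average over the entries of $Q_M(1)-\phi_M(1)$. This is at least $3(1/40-\phi_M(1))\ge1/20$, which gives (A4). ∎

When $a(M^*_{ij})=p^*_{\rm A}$, the entry has law $P_{ij}=G_{Y_{ij}}+R_{\alpha^*,M^*_{ij}}$. Unless stated otherwise, we use the costs $c^{(1)}_{ij}=\tau:=e^{-3\gamma}$ and $c^{(0)}_{ij}=1-\tau$. Since $\tau G_y=\frac34\phi_\lambda$ on $S$,

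$$
\beta_{ij}(x)=(1-p^*_{\rm A})\phi_{M^*_{ij}}(x)-\tfrac34\phi_\lambda(x)-\tau R_{\alpha^*,M^*_{ij}}(x)\qquad(x\in S). \tag{12}
$$

### B.2. Two Testing Lemmas

**Lemma 3.** *Fix a prior on instances. Suppose that each position has a uniformly distributed sign $\sigma_{ij}$ with $\sigma_{ij}\beta_{ij}(x)\ge\Delta/q>0$ for all $x\in S$. Suppose also that the laws of the data given $\sigma_{ij}=1$ and given $\sigma_{ij}=-1$ are within $1/2$ in total variation. Then every algorithm has average regret at least $\Delta/4$.*

*Proof.* Given the instance, conditioning on entry $(i,j)$ does not change the law of the other entries. With that entry fixed at $x\in S$, the decision $A_{ij}$ is a test of $\sigma_{ij}$ based on the others. It therefore errs with average probability at least $1/4$. Sum over the $q$ values in $S$ in (1). ∎

Split the columns into $r$ blocks of size at most $2m/r$. A *cell* is the intersection of a row and a block. Its size $h$ satisfies $ph\le2/s^2$, and a matrix that is constant on cells has rank at most $r$. For the rest of this appendix, let $k=\lceil4\log_2n\rceil+2$.

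**Lemma 4.** *Let $y_0\in[0.95\lambda,\lambda]$ and $0<k\delta\le\lambda\min\{1,s\}/20$. Under hypothesis $b\in\{0,1\}$, let each cell in a given collection independently draw $J\sim\mathrm{Binomial}(k,1/2)$ conditioned on $J\equiv b\pmod2$, and give its entries the law $G_{y_0+\delta J}$. Let the other entries have fixed laws that do not depend on $b$. Then the two laws of the data are within $1/2$ in total variation.*

*Proof.* Since $\sum_j(-1)^j\binom kjj^l=0$ for $l<k$, the two laws of $J$ have equal moments of every order below $k$.

By (10), the likelihood ratio of one cell relative to $J=0$ is $\prod_{t=1}^h(1+J\xi_t)$. Under $J=0$, the $\xi_t$ are independent and centered, with variance at most $3p\delta^2/\lambda^2\le1/(hk^2)$. Products of the $\xi_t$ over distinct subsets are orthogonal. The squared $L^2$ distance between the two averaged likelihood ratios is therefore

$$
\sum_{l\ge k}\binom hl(\operatorname{Var}\xi_1)^l\big(\mathbb E_0J^l-\mathbb E_1J^l\big)^2\le\sum_{l\ge k}\frac1{l!}\le\frac2{k!}.
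$$

The total variation distance for one cell is thus at most $2^{-k/2}\le1/(2n^2)$, and there are at most $n^2$ cells. ∎

### B.3. The Lower Bound in Theorem 2

Apply Lemma 2 with $d=0$, $g=1$, $R=0$ and $a=p^*_{\rm A}=1/4$. Let $\delta=\min\{\gamma q,\lambda s/10\}$. Give each cell the demand $\lambda\pm\delta$, with an independent uniform sign.

By (10), changing one sign produces $\chi^2$ divergence at most $\exp(12ph\delta^2/\lambda^2)-1\le e^{0.24}-1$. The total variation distance is then below $1/2$. By (9) and (12), Lemma 3 applies with $\Delta\asymp\delta/q\asymp\min\{1,\sqrt L\,s\}$. ∎

In the remaining proofs, $C'$ is a sufficiently large absolute constant and $c'$ is a sufficiently small one.

### B.4. Proof of Proposition 1

If $Kq<C'k$, then $K\lambda s/k\le C'qs$, and the family of Section B.3 suffices. Otherwise, let

$$
\delta=c'\min\{\lambda s/k,\ 1/K\},\qquad\eta=c_1K\delta.
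$$

Then $k\delta\le\gamma q$. Apply Lemma 2 with $d=0$, $g=1$, $R=0$ and

$$
a(M)=\tfrac14+c_1K\operatorname{dist}(M-\lambda,\,2\delta\mathbb Z).
$$

Under hypothesis $b$, set $p^*_{\rm A}=1/4+b\eta$, and give each cell the demand $\lambda+\delta J$ with $J$ as in Lemma 4. Then $a(M^*_{ij})=p^*_{\rm A}$, so the entries have law $G_{\lambda+\delta J}$ and Lemma 4 applies.

Use the costs $c^{(1)}=\tau(1-2\eta/3)$ and $c^{(0)}=1-c^{(1)}$. On $S$, (9) gives

$$
\beta_{ij}=(\tfrac34-b\eta)\phi_{M^*_{ij}}-(\tfrac34-\tfrac\eta2)\phi_\lambda=(\tfrac12-b)\eta\,\phi_\lambda+O(k\delta/\lambda).
$$

The first term has order $K\delta/q$, and it dominates because $Kq\ge C'k$. With $b$ uniform, Lemma 3 applies with $\Delta\asymp\eta\asymp\min\{1,KLs/\log n\}$. ∎

### B.5. The Lower Bound in Theorem 1

If $K_gK\lambda<C'k$, the bound again follows from Section B.3. Otherwise, set

$$
\delta=c'\min\Big\{\frac{\lambda s}k,\ \frac1{K_gKq}\Big\},\qquad\eta=\frac{c_1K_gK\delta}4,\qquad y_0=\lambda(1-\eta/2).
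$$

The choice of $C'$ and $c'$ ensures that $k\delta\le\lambda\eta/8$ and $\lambda\eta\le\gamma q/10$.

**Step 1: The family.** Take $d=1$ and $a=1/4$. Put $\alpha_0=1/2$, $\alpha_1=1/2+K\delta$ and

$$
g(\alpha)=1-c_1K_g\min\{(\alpha-\alpha_0)_+,\,K\delta\}.
$$

The parameters $\theta_b=(\alpha_b,1/4)$ have scalings $e_b:=e(\theta_b)=1-b\eta$. Define

$$
\mathcal Z_b=\{-2k\}\cup\{0\le j\le k:\ j\equiv b \pmod 2\},\qquad\mathcal L_b=\{(y_0+\delta j)/e_b:\ j\in\mathcal Z_b\}.
$$

Since $k\delta\le\lambda\eta/8$,

$$
\mathcal L_0\subset[\lambda-\lambda\eta,\ \lambda-\lambda\eta/4],\qquad\mathcal L_1\subset[\lambda+\lambda\eta/4,\ \lambda+\lambda\eta]. \tag{13}
$$

Apply Lemma 2 with $R_{\alpha,M}=\frac{c_1}2\rho(\alpha,M)(\mathbf 1_0-2\cdot\mathbf 1_1+\mathbf 1_2)$, where

$$
\rho(\alpha,M)=\min\Big\{1,\ \min_{b\in\{0,1\}}\big(|\alpha-\alpha_b|+K\operatorname{dist}(M,\mathcal L_b)\big)\Big\}.
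$$

**Step 2: The regret.** Under hypothesis $b$, take $\theta^*=\theta_b$ and give each cell the demand $(y_0+\delta J)/e_b$. In the first $\lfloor n/2\rfloor$ rows, which we call *anchors*, set $J=-2k$. In the other rows, draw $J$ as in Lemma 4.

These instances satisfy (A3). The function $\rho$ vanishes at every entry, so the entries have law $G_{y_0+\delta J}$ and Lemma 4 applies. By (9), (12) and (13), $(2b-1)\beta_{ij}\ge c\eta$ on $S$. With $b$ uniform, Lemma 3 gives regret at least

$$
cq\eta\asymp\min\{1,\ K_gKL^{3/2}s/\log n\}.
$$

It remains to check that every one of these instances satisfies (A4).

**Step 3: No rescaling matches the other hypothesis.** Fix an instance from hypothesis $b$ and a scale $\omega>0$. We claim that

$$
\operatorname{dist}(\omega M^*_{ij},\mathcal L_{1-b})\ge\delta/8 \tag{14}
$$

holds either for all anchor entries or for all other entries.

Suppose not, and put $\omega'=\omega e_{1-b}/e_b$. Then there are $j\in\mathcal Z_b\setminus\{-2k\}$ and $l,l'\in\mathcal Z_{1-b}$ with

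$$
|\omega'(y_0-2k\delta)-(y_0+l\delta)|<\delta/8,\qquad|\omega'(y_0+j\delta)-(y_0+l'\delta)|<\delta/8.
$$

If $l=-2k$, the first inequality gives $|\omega'-1|(y_0+j\delta)<\delta/4$, because $y_0+j\delta\le2(y_0-2k\delta)$. The second then forces $l'=j$, which is impossible by parity. If $l\ge0$, the first inequality gives $\omega'>1$. Subtracting the two then gives $2k<\omega'(j+2k)<l'-l+1/4\le k+1/4$, which is also impossible. This proves the claim.

At an entry satisfying (14), the identity $|\alpha_1-\alpha_0|=K\delta$ implies $\rho(\alpha,\omega M^*_{ij})\ge|\alpha-\alpha_b|/8$. At least a third of the entries satisfy (14), so

$$
\bar\rho:=\frac1N\sum_{ij}\rho(\alpha,\omega M^*_{ij})\ge\frac{|\alpha-\alpha_b|}{24}. \tag{15}
$$

**Step 4: Identifiability.** Fix $\theta=(\alpha,p_{\rm A})$, and let $\omega=e_b/e(\theta)\in[0.9,1.1]$. For $x=1,2$, let $D_x$ be the change in $F_x-F_{x-1}$ from $\theta^*$ to $\theta$. It suffices to show that $\|\theta-\theta^*\|\le C\|D\|$. At $x=1,2$, the value $G_y(x)$ does not depend on $y$. At these two points, $U$ and all the Poisson probabilities that occur below are $O(e^{-\lambda/2})$.

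Suppose first that every $\omega M^*_{ij}$ lies in $I$. On $I$ we have $P_{\theta,M}=4p_{\rm A}(G_y+R_{\alpha,M})+(1-4p_{\rm A})\phi_M$. Hence, for some $\epsilon_1,\epsilon_2=O(e^{-\lambda/2})$,

$$
D_1=(4p_{\rm A}-1)(\tfrac1{20}+\epsilon_1)-4p_{\rm A}c_1\bar\rho,\qquad D_2=(4p_{\rm A}-1)\epsilon_2+2p_{\rm A}c_1\bar\rho.
$$

The combination $D_1+2D_2$ gives $|4p_{\rm A}-1|\le C\|D\|$. Since $\bar\rho\le1$, the second equation then gives $\bar\rho\le C\|D\|$. By (15), $|\alpha-\alpha_b|\le C\|D\|$, as required.

Suppose instead that some $\omega M^*_{ij}$ lies outside $I$. By (13) and $\lambda\eta\le\gamma q/10$, every rescaled entry is then at distance at least $\gamma q/2\ge1$ from $\mathcal L_0\cup\mathcal L_1$. Thus $\rho=1$ at these entries, as it is at the endpoints of $I$. Using also (11), the average probabilities of the values $1$ and $2$ under $\theta$ form a scalar multiple of $(1/20-c_1,\ c_1/2)$, up to $O(e^{-\lambda/2})$. Under $\theta^*$ they equal $(1/20,0)$, up to the same error. Hence $\|D\|\ge c$ for large $L$, which suffices because $\Theta$ is bounded. ∎

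## Appendix C. Proof of Theorem 3

Here $k$ is the LPN dimension. If $K\lambda<C'k$, then $K\lambda qs/k^{3/2}\le C'qs$, and Section B.3 shows that no algorithm has the stated regret. So assume $K\lambda\ge C'k$, and set

$$
\delta=c'\min\Big\{\frac{\lambda s}{k^{3/2}},\ \frac1{Kq}\Big\},\qquad\eta=\frac{c_1K\delta}{\pi}.
$$

Then $k\delta\le\gamma q$, and $2\eta\le\gamma\phi_\lambda/2$ on $S$.

**Step 1: The instances.** Let $V$ vanish outside $S$ and repeat the pattern $(1,-1,-1,1)$ on $S$. It has zero mass and zero mean. Apply Lemma 2 with $d=0$, $g=1$, $a=p^*_{\rm A}=1/4$ and

$$
R_M=\eta\cos\big(\pi(M-\lambda)/\delta\big)\,V.
$$

Split the columns into $\lfloor r/(k+1)\rfloor\ge r/(4k)$ nearly equal blocks, so that the cell size $h$ now satisfies $ph\le8k/s^2$. Draw independent uniform vectors in $\{0,1\}^k$: a vector $u$ for each cell, and a vector $v_j$ for each column. Set

$$
M^*_{ij}=\lambda+\delta\langle u,v_j\rangle\in I,
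$$

where $u$ belongs to the cell of $(i,j)$ and the inner product is taken over the integers. Each block has rank at most $k+1$, so (A1)–(A4) hold. With $\sigma_{ij}=(-1)^{\langle u,v_j\rangle}$, the entry has law $G_{M^*_{ij}}+\eta\sigma_{ij}V$.

**Step 2: Low regret predicts parities.** By (9) and (12),

$$
\beta_{ij}(x)=-\tau\eta\sigma_{ij}V(x)+O(k\delta/\lambda)\qquad(x\in S).
$$

Since $K\lambda\ge C'k$, the error term is at most $\tau\eta/2$. Thus $|\beta_{ij}(x)|\ge\tau\eta/2$, and the oracle flags $x$ exactly when $\sigma_{ij}V(x)=1$.

Consider the following ideal experiment. Draw an instance and its data, a uniform position $(i,j)$, and a uniform $x\in S$. Make that position observed with value $x$, run the algorithm, and output $\hat\sigma=(2A_{ij}-1)V(x)$. By (1), the average regret is at least $\frac12\tau\eta q\,\mathbb P(\hat\sigma\ne\sigma_{ij})$. Since $\eta q\asymp\min\{1,KL^{3/2}s/k^{3/2}\}$, a small enough constant in the theorem ensures $\mathbb P(\hat\sigma\ne\sigma_{ij})\le1/20$.

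**Step 3: Simulating the experiment.** Choose $(i,j)$ and $x$ as above. Take one LPN sample $(v_l,z_l)$ for each column $l$ in the block of $j$, so that the LPN secret plays the role of $u$ for the cell of $(i,j)$. Generate all other vectors, and the data in all other cells, exactly as in Step 1. In the chosen cell, observe entry $(i,j)$ with value $x$. For each $l\ne j$, observe entry $(i,l)$ with probability $p$, drawing its value from the distribution

$$
G_\lambda+2\eta(-1)^{z_l}V.
$$

Condition on all the vectors. Since $\mathbb E(-1)^{z_l}=\sigma_{il}/2$, these values are independent with laws $G_\lambda+\eta\sigma_{il}V$. They differ from the ideal laws only at $0$ and $4\lambda$. By (10), the $\chi^2$ divergence of the ideal experiment from the simulation is at most

$$
\exp(3phk^2\delta^2/\lambda^2)-1\le\exp(24c'^2)-1.
$$

For small $c'$, the total variation distance is at most $1/20$. The simulation therefore outputs $\hat\sigma=\sigma_{ij}$ with probability at least $9/10$.

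**Step 4: Distinguishing.** Accept if $\hat\sigma=(-1)^{z_j}$. The simulation did not use the label $z_j$. On LPN samples, the acceptance probability is at least $\frac9{10}\cdot\frac34+\frac1{10}\cdot\frac14=\frac7{10}$. On uniformly random labels it is exactly $1/2$.

The simulation samples values from at most $k+3$ fixed distributions. Truncating these at $CL\log n$ and rounding all probabilities gives a circuit of size $\mathrm{poly}(n,L)$, at a loss of less than $1/10$ in advantage. This proves the first statement of the theorem. The second follows by taking $k=\lceil\log^{2/\zeta}n\rceil$, for which $2^{k^\zeta}$ exceeds every polynomial in $n$. ∎
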